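# On the Cost of Extracting the Most Interesting Sources: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—Blind extraction should deliver the $P$ most interesting of $N$ independent sources for less than the cost of separating them all, but gradient algorithms may converge to the wrong sources. For orthogonal mixtures, we determine how many gradient evaluations the right choice requires. An evaluation may apply any activation function of at most exponential growth to one output, and its worst-case error is a sufficiently small inverse polynomial in $N$. Let sources with bounded moments be ranked by the modulus of a cumulant of fixed order $r\ge3$, with a small gap $\delta\ge N^{-O(1)}$ after the first $P\le N/2$. Then $P+\min\{\sqrt N,\delta^{-2}\}$ evaluations are necessary and sufficient up to logarithmic factors, whereas separation needs about $N$. The algorithm estimates the cumulants of all $N$ sources with about $\sqrt N$ evaluations, before extracting any of them. For $N^{-O(1)}\le\delta\le N^{-1/4}$, the law $P+\sqrt N$ also holds for the entropy index, up to factors $N^{o(1)}$, if the sources have light tails and a Gaussian component and the evaluations carry $N^{o(1)}$ correct digits.**

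***Index Terms*—Blind signal extraction, contrast functions, independent component analysis, oracle complexity.**

## I. Introduction

BLIND SIGNAL extraction seeks a few interesting sources in a mixture that is too large to separate completely. Cruces-Alvarez, Cichocki, and Amari [1] constructed contrasts whose global maxima select the $P$ sources of largest index, and they analyzed the gradient algorithm of [2] for maximizing them. Their stability conditions are also met by the other non-Gaussian sources. As they observed, the algorithm may therefore return the wrong group, and they suggested deflation or restarts. This leaves open whether the right group can be obtained for less than the cost of separation.

When neighboring indexes differ by about $1/N$, the earlier guarantees known to us for gradient methods need at least of order $N$ gradients. This is the case for deflation [3], the restarted tensor power method [4], and the diagonalization of a full Hessian [5]. The second-order analog suggests that this cost is unavoidable. In high dimension, $P$ principal components require of order $P\log N/\sqrt{\text{gap}}$ matrix–vector products [6], and one component at accuracy of order $N^{-2}$ requires of order $N$ products [7]. Recent work treats the sample size needed for independent component analysis [8], [9] and the query complexity of finding one spike in a noisy tensor [10]. Here the difficulty is the choice among $N$ true sources, and it persists with unlimited data.

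We show that this choice costs about $\sqrt N$ gradients in the worst case. The algorithm uses gradients to multiply the coordinates of two vectors in the unknown source basis. This allows repeated squaring of a Hessian that is never formed. The inner products among about $\sqrt N$ vectors then reveal its whole spectrum. Conversely, for suitable sources, $m$ gradients reveal little more than $m^2$ inner products.

Several ingredients are known. The multiplication attached to an orthogonally decomposable tensor appears in [11]. Obtaining $N$ moments from $\sqrt N$ products is the baby-step giant-step idea, used for minimal polynomials in [12] and in a related form for nested arrays in [13]. Random dilation of frequencies comes from sparse Fourier algorithms [14], and the minimum over repetitions comes from [15]. The last step of our lower bound follows [16].

We consider the model of [1],
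$$\mathbf X=\mathbf A\mathbf S, \tag{1}$$
where $S_1,\dots,S_N$ are independent with zero mean and unit variance, and $\mathbf A$ is an unknown orthogonal matrix with columns $a_j$. For a vector $x$ in sensor space, $x_j=a_j^Tx$ denotes its unknown $j$th source coordinate, and $|x|$ is its Euclidean norm. The $k$th cumulant of $Y$ is $C_Y^k$, and $c_{kj}=C^k_{S_j}$. We write
$$\Gamma_k(u)=\frac1k\nabla_u C^k_{u^T\mathbf X}=\sum_jc_{kj}u_j^{k-1}a_j. \tag{2}$$
Throughout, $G$ is a standard Gaussian variable.

## II. Criteria and Cost of Extraction

An index $\psi\ge0$ is a functional of the law of a normalized random variable. The two blind examples in [1] are
$$\psi_{\rm ME}(Y)=\tfrac12\log(2\pi e)-h(Y),\qquad \psi_C(Y)=\sum_{k=3}^R\omega_k|C_Y^k|^{\alpha_k}. \tag{3}$$
Here $h$ is differential entropy, $\alpha_k\ge1$, and the weights $\omega_k\ge0$ are not all zero.

Order the sources by decreasing index, and suppose that
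$$\psi(S_P)-\psi(S_{P+1})\ge\delta,\qquad 0<\delta<1. \tag{4}$$
An algorithm performs *$(P,\delta)$-extraction* if, with probability at least $2/3$, it returns $P$ unit vectors such that each of $a_1,\dots,a_P$ has inner product of modulus at least $0.9$ with one of them.

The algorithm learns about the mixture through *evaluations*. In one evaluation it chooses a unit vector $u$, which defines an output $Y=u^T\mathbf X$. It receives
$$E[\varphi(Y)]\quad\text{and}\quad E[\varphi(Y)\mathbf X] \tag{5}$$
for all measurable $\varphi$ with $|\varphi(y)|\le e^{|y|}$ for which these expectations exist. Each answer has an error of norm at most $\eta<1$, and the algorithm must succeed for all such errors. It may be randomized and adaptive, and its other computations are not counted.

The activation function may thus be chosen after the law of the output has been inspected, as the entropy contrast requires. One iteration of the algorithm of [1], [2] with $P$ outputs amounts to $P$ evaluations.

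## III. Survey and Extraction Algorithm

Let $R\ge3$, $B\ge1$, and $0<\epsilon<1/2$. Assume that $E|S_j|^R\le B^R$ for all $j$, and put
$$\Lambda=(NRB/\epsilon)^R,\qquad L=\log\Lambda. \tag{6}$$
For fixed $R$ and $B$, the number $\Lambda$ is polynomial in $N/\epsilon$. The next theorem needs no gap, and any number of sources may be Gaussian.

*Theorem 1:* There are an absolute constant $C$ and a randomized algorithm such that, if $\eta\le\Lambda^{-C}$, the following holds with probability at least $1-\epsilon$.

1) After $O(R^2L^2\sqrt N)$ evaluations, the algorithm produces a list whose entries correspond to distinct sources. The list includes every source with $\max_{3\le k\le R}|c_{kj}|\ge\epsilon$. Each entry gives $c_{3j},\dots,c_{Rj}$ within $\epsilon$, for one of the two signs of that source.
2) For any chosen entry, $O(RL)$ further evaluations give a unit vector within $\epsilon$ of $\pm a_j$.

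The algorithm uses $\Lambda^{O(1)}$ arithmetic operations.

We first describe the construction and prove two lemmas. An error is called *negligible* if it can be made smaller than any prescribed constant power of $1/\Lambda$ by enlarging the constants. The constant $C$ is chosen last.

Draw a standard Gaussian vector $g$. By changing the signs of pairs $(a_j,S_j)$, we may take all $g_j>0$. Let $n_0=C_0N/\epsilon$, with $C_0$ a large constant, and set
$$D=4\Lambda n_0^R,\qquad v_*=\frac{\epsilon}{Dn_0^R},\qquad \Delta=\frac{v_*}{Rn_0^2}.$$
For a given order $3\le k\le R$, define
$$\gamma_j=c_{kj}g_j^{k-3}/D,\qquad v_j=\gamma_jg_j. \tag{7}$$
We call the $v_j$ *nodes*. Up to scale, they are the eigenvalues of the Hessian of the $k$th cumulant at $g$. With probability at least $1-\epsilon/2$, the following properties hold for all these orders.

- (a) $|g|\le n_0$, and $g_j\ge1/n_0$ for all $j$.
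- (b) $|g_i^2-g_j^2|\ge n_0^{-4}$ for $i\ne j$.
- (c) Every node with $|v_j|\ge v_*/4$ is at distance at least $\Delta$ from all other nodes of the same order.

Indeed, (a) and (b) fail with probability $O(N/n_0)$. For (c), if $c_{kj}\ne0$, then $\log|v_j|$ has density bounded by an absolute constant and is independent of $v_i$. Each pair therefore fails with probability $O(\Delta/v_*)$, and a union bound applies.

Assume (a)–(c). The standard bound $|c_{kj}|\le k^kE|S_j|^k\le\Lambda$ gives $|\gamma_j|\le1$ and $|v_j|\le1/4$. Also, $|c_{kj}|\ge\epsilon$ implies $|v_j|\ge v_*$.

Define the product
$$x*y=\sum_j\gamma_jx_jy_ja_j. \tag{8}$$
It can be computed with $O(R)$ evaluations and error $\Lambda^{O(1)}\eta|x||y|$, as follows. The activations $y^i/i!$ and the moment–cumulant formula give $\Gamma_k$ at a unit vector from one evaluation, with error $\Lambda^{O(1)}\eta$. The coefficient of $t^2$ in $\Gamma_k(g+tx)$ is $\binom{k-1}{2}D\,(x*x)$, and it is found by interpolation at $t=0,\dots,k-1$. Normalization and polarization give $x*y$. We extend the product bilinearly to complex vectors.

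A pair $(\alpha,x)$, consisting of a scalar and a vector, is a *code* for the $N$ values $f_j=\alpha+\gamma_jx_j$. For example, $(0,g)$ codes the nodes. Adding codes adds their values, and
$$(\alpha,x)(\beta,y)=(\alpha\beta,\ \alpha y+\beta x+x*y) \tag{9}$$
multiplies them. A code acts on a vector $z$ by
$$\alpha z+x*z=\sum_jf_jz_ja_j. \tag{10}$$

*Lemma 1:* Let $(0,x)$, with $|x|\le\Lambda^{O(1)}$, code values within $\Lambda^{O(1)}\eta$ of numbers $h_j\in[-1/4,1/4]$. Consider a circuit of depth $O(L)$, made of two-input sums and products, whose inputs are one variable and constants. Suppose that all its inputs and intermediate polynomials have modulus at most $3$ on $[-1/4,1/4]$.

With $O(R)$ evaluations per product, one obtains a code for the values $f(h_j)$ of each polynomial $f$ in the circuit. The errors in these values, and in their action (10) on vectors of norm $\Lambda^{O(1)}$, are $\Lambda^{O(1)}\eta$.

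*Proof:* Run the circuit on codes. A computed pair is an exact code for slightly different values, since an error $e$ in its vector changes each value by at most $|e|$. Its scalar is exactly $f(0)$.

Up to depth $d$, let $M_d$ bound the vector norms and $e_d$ the errors in the values. The $j$th coordinate of the vector in (9) is $(\alpha+\gamma_jx_j)y_j+\beta x_j$. Hence, while all errors are at most one,
$$M_{d+1}\le7M_d+1,\qquad e_{d+1}\le7e_d+\Lambda^{O(1)}\eta M_d^2.$$
Since $7^{O(L)}=\Lambda^{O(1)}$, induction proves the claim. □

The second lemma is where the square root appears.

*Lemma 2:* Let $z$ be a real vector of norm $\Lambda^{O(1)}$ with at most $p$ nonzero source coordinates, $1\le p\le N$, known up to a negligible error. Let $\Lambda^{-O(1)}\le\rho<1$ and $\rho'=\rho/(4\pi p)$. With $O(RL^2\sqrt p)$ evaluations one can compute a function $W$ on a grid of mesh $\rho'$ in $[-1/4,1/4]$. With probability at least $1-1/\Lambda$, it satisfies, at every grid point $v$,
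$$\sum_{|v_j-v|\le\rho'}z_j^2-\rho\ \le\ W(v)\ \le\sum_{|v_j-v|<\rho}z_j^2+\rho. \tag{11}$$

*Proof:* On the circle, let $\mathcal K$ be the indicator of the arc $|\theta|\le3/(4p)$, convolved with a wrapped Gaussian of standard deviation $1/(C_1p\sqrt L)$. Then $0\le\mathcal K\le1$. Up to negligible errors, $\mathcal K$ equals one within distance $1/(2p)$ of zero and vanishes beyond distance $1/p$. Its $n$th Fourier coefficient has modulus at most $\exp(-n^2/(2C_1^2p^2L))$. Thus the coefficients with $|n|\ge Q^2$ have negligible sum, for an integer $Q=O(\sqrt{pL})$.

Draw $\sigma$ uniformly from $[0,2\pi/\rho]$, and let
$$F(v)=(1+i\sigma v/2^\ell)^{2^\ell}.$$
For a suitable $\ell=O(L)$, the powers $F(v)^n$ with $0\le n\le Q^2$ differ negligibly from $e^{in\sigma v}$ on $[-1/4,1/4]$. Compute $F$ by $\ell$ squarings. Then compute $F^a$ and $F^{Qb}$ for $0\le a,b\le Q$, obtaining each from two earlier powers with about half the exponent. This takes $O(L+Q)$ products in depth $O(L)$.

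Apply these polynomials to $z$ by Lemma 1, using the code $(0,g)$. The bilinear inner product of the vectors obtained from $F^a$ and $F^{Qb}$ is, up to a negligible error,
$$\sum_jz_j^2e^{i(a+Qb)\sigma v_j}. \tag{12}$$
Inner products require no evaluations. With their conjugates, they give all Fourier moments of order $|n|<Q^2$. We can therefore compute, for every $v$ and with negligible error,
$$W_\sigma(v)=\sum_jz_j^2\,\mathcal K(\sigma(v-v_j)).$$

Let $W$ be the minimum over $O(L)$ independent draws of $\sigma$. Each draw satisfies the lower bound in (11), because $\sigma\rho'\le1/(2p)$.

If $|v-v_j|\ge\rho$, then $\sigma(v-v_j)$ is uniform on an interval of length at least $2\pi$. It lies within $1/p$ of $2\pi\mathbb Z$ with probability at most $2/(\pi p)$. A union bound over the $p$ nodes shows that one draw satisfies the upper bound at a given $v$ with probability at least $1-2/\pi$. There are $\Lambda^{O(1)}$ grid points, so $O(L)$ draws suffice. □

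*Proof of Theorem 1:* For each order $k$, apply Lemma 2 with $z=g$, $p=N$, and $\rho$ a sufficiently high power of $1/\Lambda$. The total failure probability is at most $\epsilon/2+R/\Lambda\le\epsilon$.

Keep the grid points with $|v|\ge v_*/2$ and $W(v)>2\rho$. By (11) and (c), each kept point is within $\rho$ of a unique node $v_j$. Two kept points belong to the same node exactly when their distance is at most $2\rho$. Every node with $|v_j|\ge v_*$ has a kept point. Moreover, the maximum of $W$ within distance $2\rho$ of a kept point equals $g_j^2$ within $\rho$.

We thus know both $v_j$ and $g_j^2$, and we recover
$$c_{kj}=Dv_j/g_j^{k-2}$$
with error $\Lambda^{O(1)}\rho\le\epsilon$. The same $g$ serves for all orders, so by (b) the weights $g_j^2$ identify which results belong to the same source. If a listed source is not found at order $k$, then $|c_{kj}|<\epsilon$, and we enter zero. This proves 1).

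For 2), take a kept point $\hat v$ of the chosen source, and apply
$$f(v)=\big(1-(v-\hat v)^2\big)^{2^\ell} \tag{13}$$
to $g$, where $2^\ell$ is a large constant multiple of $L/\Delta^2$. This takes $O(L)$ products. For $\rho$ small enough, $f(v_j)\ge1-2^\ell\rho^2\ge1/2$. For $i\ne j$, the value $f(v_i)\le\exp(-2^\ell\Delta^2/4)$ is negligible. By (a), the normalized result is within $\epsilon$ of $a_j$. □

When the gap is large, the unwanted sources can be suppressed before the survey.

*Theorem 2:* Fix $R=r$ and $B$, let $\psi=|C^r|$, and assume (4). Let $\epsilon\le c\delta$ and $\eta\le\Lambda^{-C}$, for suitable constants $c,C$ depending on $r,B$. With probability $1-O(\epsilon)$, the vectors $a_1,\dots,a_P$ can be found within $\epsilon$, up to order and sign, with $(P+\delta^{-2})L^{O(1)}$ evaluations.

*Proof:* Write $c_j=c_{rj}$ and $\bar c=(rB)^r\ge|c_j|$. Let $f(v)=1-(1-v^2)^{2^\ell}$, with $2^\ell\ge L/v_*^2$ and $\ell=O(L)$. Its values $f(v_j)$ lie in $[0,1]$, and they are at least $1-1/\Lambda$ when $|c_j|\ge\epsilon$. Lemma 1 provides a code $(0,x)$ for them.

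Draw $n=O(\delta^{-2}L^{2r-3})$ independent standard Gaussian vectors $g^{(i)}$. Let $H$ have eigenvectors $a_j$ and eigenvalues
$$H_j=\frac{c_j^2}{8\bar c^2}\cdot\frac{\sum_{i=1}^n(g^{(i)}_j)^{2r-4}}{n\,E[G^{2r-4}]}.$$
It is a multiple of the sum of the squared Hessians at the $g^{(i)}$. A Hessian–vector product is obtained from the coefficient of $t$ in $\Gamma_r(g^{(i)}+tx)$, so $Hx$ costs $O(n)$ evaluations.

Truncate at $G^2=O(L)$ and apply Hoeffding's inequality. With probability $1-O(\epsilon)$, the last ratio is within $\delta/(100\bar c)$ of one for all $j$. Up to the error allowed in Lemma 1, the pair $(0,Hx)$ then codes the values $h_j=f(v_j)H_j\in[0,1/4]$. The numbers $\hat c_j=\bar c\sqrt{8h_j}$ are within $\delta/10$ of $|c_j|$.

Take a uniformly shifted grid of thresholds $\tau\in(0,1.4\bar c]$, with spacing $\delta/2$. With probability $1-O(\epsilon)$, no $\hat c_j$ is within $1/\Lambda$ of a threshold. For a given $\tau$, iterate $y\mapsto3y^2-2y^3$ on the values
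$$\tfrac12+h_j-\tau^2/(8\bar c^2).$$
This map preserves $[0,1]$, repels geometrically from $1/2$, and converges quadratically near $0$ and $1$. After $O(L)$ iterations, the values differ negligibly from the indicators of $\hat c_j>\tau$.

Apply this code to $g$. Use the resulting vector in Lemma 2 with $p=P$ and the original nodes $v_j$, and decode as in Theorem 1. Scan the thresholds downward until $P$ nodes are found. By (4), some threshold separates the first $P$ values $\hat c_j$ from the others. Up to that threshold only desired sources pass, so Lemma 2 applies and the scan stops with exactly these sources. Extract them by (13).

The total cost is $O(n+\delta^{-1}\sqrt P L^2+PL)$, and $2\delta^{-1}\sqrt P\le P+\delta^{-2}$. □

## IV. Optimality Analysis

The lower bound uses the normalized sources
$$S^{(\lambda)}=\frac G{\sqrt2}+\frac{\Pi_\lambda-\lambda}{\sqrt{2\lambda}},\qquad1\le\lambda\le2, \tag{14}$$
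where $\Pi_\lambda$ is Poisson with mean $\lambda$ and independent of $G$. Their cumulants are $2^{-k/2}\lambda^{1-k/2}$ for $k\ge3$. We require only that
$$\lambda\mapsto\psi(S^{(\lambda)})\text{ is }C^1,\qquad\psi(S^{(2)})<\psi(S^{(1)}). \tag{15}$$

The variable $S^{(2)}$ is the normalized sum of two independent copies of $S^{(1)}$. The inequality in (15) is therefore an instance of the strict convexity property of [1], whenever $\psi(S^{(1)})>0$.

Both indexes in (3) satisfy (15). This is immediate for $\psi_C$. For $\psi_{\rm ME}$, the inequality is the strict entropy power inequality. Differentiation under the integral is justified because the densities are Poisson mixtures of Gaussians with $|\log p(y)|=O(1+y^2)$.

*Theorem 3:* Let $\psi$ satisfy (15). There are $c,\delta_0>0$ such that the following holds for all large $N$, all $1\le P\le N/2$, and all $\delta\le\delta_0$. Put $b=\log(N/\eta)$. An algorithm that performs $(P,\delta)$-extraction with at most $m$ evaluations, for all orthogonal mixtures of sources (14) satisfying (4), must have
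$$m\ \ge\ c\left(\frac Pb+\min\left\{\frac{\sqrt N}{b\sqrt{\log N}},\ \frac1{\delta^2}\right\}\right). \tag{16}$$
If each evaluation instead returns one exact vector $\Gamma_k(u)$, of any chosen order, then (16) holds with $b$ replaced by one.

*Proof:* By (15) and the mean value theorem, there are $\lambda_0\in(1,2)$, $\theta\in(0,1/4)$, and $\kappa>0$ with the following property. For $|w-1|\le\theta$, we have $\lambda_0w\in[1,2]$, and the derivative of $\psi(S^{(\lambda_0w)})$ in $w$ is at most $-\kappa$. Give source $j$ the law $S^{(\lambda_0w_j)}$, with $|w_j-1|\le\theta$. The interesting sources are those with small $w_j$.

*Step 1: Reduction to cumulants.* For a unit vector $u$, we have $\Gamma_2(u)=u$ and $|\Gamma_k(u)|\le1$. Moreover,
$$E[e^{itY}]=\exp\sum_{k\ge2}\frac{(it)^k}{k!}u^T\Gamma_k(u),$$
$$E[e^{itY}\mathbf X]=E[e^{itY}]\sum_{k\ge2}\frac{(it)^{k-1}}{(k-1)!}\Gamma_k(u).$$
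Because of the Gaussian component in (14), both are bounded in norm by $e^{|t|-t^2/4}$.

Since $Ee^{4|Y|}=O(1)$, setting $\varphi$ to zero outside a suitable interval $|y|\le O(b)$ changes (5) by at most $\eta/3$. The Fourier transform of the truncated function is bounded by $e^{O(b)}$. In the Fourier representation of (5), we may thus discard $|t|>O(\sqrt b)$ at a further cost of $\eta/3$. On the remaining interval, truncating both series at a suitable order $K=O(b)$ costs at most another $\eta/3$.

These bounds are uniform in $\varphi$ and in the mixture. Admissible answers can therefore be computed from $u,\Gamma_3(u),\dots,\Gamma_K(u)$ alone. We give the algorithm these vectors exactly. For the last assertion of the theorem, this step is omitted and $K=2$ counts the query and its answer.

*Step 2: Reduction to linear measurements.* Define
$$\Phi(u)_j=a_j^Tu/\sqrt{w_j}.$$
This is an isometry from sensor space onto $\mathbb R^N$ with inner product $\langle x,y\rangle_w=\sum_jw_jx_jy_j$. In the latter space, subscripts denote ordinary coordinates. For $k\ge3$, substitution in (2) gives
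$$\Phi(\Gamma_k(u))_j=2^{-k/2}\lambda_0^{1-k/2}\,\Phi(u)_j^{\,k-1}. \tag{17}$$
In these coordinates the gradient maps do not depend on $w$. Only the inner product does.

Let $\mathbf A$ be Haar distributed. Given $w$, the isometry $\Phi$ is then uniform, and it can be sampled as it is needed. Maintain the span $V$ of the queries and answers so far, together with $\Phi|_V$. By invariance, the extension to $V^\perp$ remains conditionally uniform. There are two kinds of update.

- A new query direction orthogonal to $V$ needs an image. Draw $\xi$ with independent entries $\xi_j\sim\mathcal N(0,1/w_j)$, and orthonormalize it against $\Phi(V)$.
- An answer has a known image, by (17). Orthogonalize that image against $\Phi(V)$. If the residual is nonzero, give its normalization a uniformly random unit preimage in $V^\perp$.

Each update uses at most $\dim V+1$ values of $\langle\cdot,\cdot\rangle_w$ on known vectors. Each such value is a linear measurement of $w$.

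Consequently, a simulator can reproduce $m$ evaluations, and compute $\Phi$ of one final vector, from
$$n=m+1\text{ vectors }\xi\quad\text{and}\quad M=(mK+1)^2 \tag{18}$$
adaptive linear measurements of $w$.

*Step 3: The term $P/b$.* Take $w_j=1-\theta$ for $j\le P$ and $w_j=1$ otherwise. For small $\delta_0$, condition (4) holds.

Suppose $mK\le P/16$. The squared projections of $a_1,\dots,a_P$ on $V$ sum to at most $\dim V\le P/16$. Hence one of these projections has norm at most $1/4$. Given the simulation, the remaining component of that $a_j$ has uniform direction in $V^\perp$. Its inner products with all returned vectors are at most $1/2$ in modulus, except with probability $Ne^{-\Omega(N)}$. The algorithm therefore fails.

The argument allows up to $N$ returned vectors. Thus it also shows that full separation needs $\Omega(N/b)$ evaluations.

*Step 4: The cost of selection.* Put $P-1$ sources with $w_j=1-\theta$ on known coordinate axes. Mix the other $N'=N-P+1\ge N/2$ sources by a Haar matrix. The gradients split as direct sums, so Step 2 applies to the unknown block.

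Suppose that $m$ is at most a small constant times the minimum in (16). Set
$$\beta=2\delta/\kappa,\qquad s=\beta/(20\sqrt{\log N}).$$
By choosing that constant and $\delta_0$ small, we make $n\beta^2$ and $M\log N/N$ as small as we wish, and ensure $2\beta<\theta$.

Choose $J$ uniformly in the unknown block, and let $\nu_j=1-\beta\mathbf 1_{\{j=J\}}$. Given $J$, draw the $w_j$ independently, with densities proportional to
$$w^{-n/2}e^{n(w-1)/2}\,e^{-(w-\nu_j)^2/(2s^2)},\qquad|w-1|\le2\beta. \tag{19}$$
The product of the first two factors lies in $[1,2]$. Hence, with probability $1-o(1)$, all $|w_j-\nu_j|\le\beta/4$. Source $J$ then has rank $P$, and (4) holds.

If extraction succeeds, exactly one returned vector has a projection of norm at least $0.9$ on the unknown block. The largest coordinate, in modulus, of $\Phi$ of that projection is coordinate $J$. It remains to show that the simulator cannot identify $J$.

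Reveal all $n$ vectors $\xi$ in advance, and let $q_j$ be the sum of the squares of their $j$th entries. Their likelihood is proportional to $\prod_jw_j^{n/2}e^{-w_jq_j/2}$, which cancels the power in (19). Given $J$ and these vectors, the $w_j$ are therefore independent Gaussians with variance $s^2$ and means
$$\nu_j+s^2(n-q_j)/2,$$
truncated to $|w-1|\le2\beta$.

By chi-square concentration, with probability $1-o(1)$ we have
$$|n-q_j|=O\big(n\beta+\sqrt{n\log N}+\log N\big)$$
for all $j$. The corrections to $\nu_j$ are then at most $\beta/4$. Removing the truncation thus changes the joint law by $o(1)$ in total variation.

Next, replace the law of the vectors $\xi$ given $J$ by their law when all $\nu_j=1$, keeping the conditional law of $w$. Only their $J$th entries are affected. These are $n$ centered Gaussians whose common variance lies within $O(\beta)$ of one in either case. The change in total variation is $O(\beta\sqrt n)$.

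In the modified experiment, the vectors $\xi$ are independent of $J$, and
$$w=\mu(\xi)-\beta e_J+s\zeta, \tag{20}$$
where $\mu$ is known, $e_J$ is a coordinate vector, and $\zeta$ is standard Gaussian. The simulator guesses arbitrarily if an update is undefined.

We may take its measurement vectors $f_1,\dots,f_M$ to be orthonormal. Let $\mathbb P_j$ be the law of its observations when $J=j$, and let $\mathbb P_0$ be that law without the shift in (20). Given the past, the $i$th measurement is Gaussian with variance $s^2$. Its means under the two laws differ by $\beta f_{ij}$. The chain rule for relative entropy gives
$$\sum_j{\rm KL}(\mathbb P_0\|\mathbb P_j)=\frac{M\beta^2}{2s^2}=200M\log N.$$
By the inequalities of Pinsker and Jensen, the probability of identifying $J$ in the original experiment is at most
$$\frac1{N'}+\sqrt{\frac{100M\log N}{N'}}+O(\beta\sqrt n)+o(1)<\frac12.$$
This contradicts the assumed success probability. Together with Step 3, it proves (16). □

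## V. Consequences and Practical Scope

In the following corollaries, $P\le N/2$ and $N^{-a}\le\delta\le\delta_0$ for a fixed $a$. The bound $B$ is a sufficiently large constant, and $\tilde\Theta$ hides powers of $\log N$.

*Corollary 1:* Fix $R$, let $E|S_j|^R\le B^R$, and let $\eta=N^{-C}$ for a sufficiently large constant $C$. For $\psi=|C^r|$, with $3\le r\le R$, the optimal number of evaluations for $(P,\delta)$-extraction is
$$\tilde\Theta\big(P+\min\{\sqrt N,\delta^{-2}\}\big). \tag{21}$$
For every fixed index $\psi_C$ in (3) and $\delta\le N^{-1/4}$, it is $\tilde\Theta(P+\sqrt N)$.

*Proof:* The index $\psi_C$ is Lipschitz in the bounded cumulants. Theorem 1, with $\epsilon$ a small multiple of $\delta$, therefore identifies the first $P$ sources. Combine this with Theorems 2 and 3. □

*Corollary 2:* Consider sources that contain an independent additive Gaussian component of variance at least $1/B$ and satisfy $Ee^{tS}\le\exp(e^{B|t|})$ for all real $t$. Let $\psi=\psi_{\rm ME}$ and $\delta\le N^{-1/4}$. For a suitable accuracy with $\log(1/\eta)=N^{o(1)}$, the optimal number of evaluations is $(P+\sqrt N)N^{\pm o(1)}$.

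*Proof:* The class contains (14), so Theorem 3 gives the lower bound.

For the upper bound, let $t_1=C_2\sqrt{\log N}$, $\tau=e^2t_1$, and $R=\lceil e^{B\tau}\rceil=N^{o(1)}$. Every source in the class satisfies
$$E|S|^R\le2R!\,\tau^{-R}e^R.$$
On $|t|\le t_1$, its characteristic function is thus within $2e^{-R}$ of its Taylor polynomial of degree $R-1$. Apply Theorem 1 with moment bound $R$ in place of $B$, and with $\epsilon=R^{-C_3R}$. Then $L=N^{o(1)}$.

Suppose that two laws in the class have cumulants within $2\epsilon$ up to order $R$. Their moments up to that order differ by $R^{O(R)}\epsilon$. For $|t|>t_1$, both characteristic functions are bounded by $e^{-t^2/(2B)}$. By Fourier inversion, their densities differ uniformly by less than any prescribed power of $1/N$, when $C_2$ and $C_3$ are large.

Both densities are $O(e^{-|y|})$, and $p\log p$ is Hölder continuous of exponent $1/2$ on bounded sets. Their entropies therefore differ by at most $\delta/3$.

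Assign to each list entry the index of any law in the class consistent with it. Comparison with the Gaussian law shows that unlisted sources have index at most $\delta/3$. By (4), the $P$ largest assigned values belong to the desired sources. □

The exponent $1/2$ is tied to the use of marginal statistics, as in the contrasts of [1].

*Corollary 3:* In the setting of (21), suppose that an evaluation returns only $\Gamma_r(u)$. Suppose also that all $r$th-order cross-cumulants of the outputs formed so far are supplied free, with accuracy $\eta$. Then the optimal number of evaluations is $\tilde\Theta(P+\min\{N^{1/r},\delta^{-2}\})$.

*Proof:* For the sources (14), each cross-cumulant is a linear measurement of $w$ in the coordinates $\Phi$. The proof of Theorem 3 thus applies with $M=(2m+1)^2+m^r$.

For the upper bound, write the frequencies in Lemma 2 with $r$ digits in base $Q=O((NL)^{1/r})$. Apply the polynomials $F^{dQ^i}$, for $0\le d<Q$ and $0\le i<r$, to $g$, with an additional factor $v$ when $i=0$. Form outputs from the real and imaginary parts. By multilinearity, their cross-cumulants give
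$$D\sum_jv_j^2g_j^2e^{in\sigma v_j},\qquad0\le n<Q^r.$$
This yields (11) for $z_j=v_jg_j$. Decode as in Theorem 1, dividing each weight by $v_j^2$. Theorem 2 is unchanged. □

For fixed $R$ and $B$, Theorems 1 and 2 can be run on a single record of independent samples. They use only moments of order at most $R$. If $E|S_j|^{2R}\le B^{2R}$, Chebyshev's inequality shows that $(N/\epsilon)^{O(1)}$ samples give all these moment tensors to the required accuracy in Frobenius norm, with probability at least $1-\epsilon$. This controls all adaptive queries at once. We have not optimized the degree of this polynomial, and we do not claim efficiency on short records.

Prewhitening can also be avoided when the singular values of $\mathbf A$ lie between two known positive constants. The activation $\varphi(y)=y$ multiplies a vector by the covariance $\Sigma$. Then $O(L)$ terms of the binomial series apply $\Sigma^{-1/2}$, so the upper bounds grow by only a factor $O(L)$.

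Theorem 3 concerns evaluations with worst-case errors, or exact cumulant gradients. It is not a lower bound on arbitrary computation with the samples. For instance, whitened data provide the statistic $E[|\mathbf X|^2\mathbf X]=\sum_jc_{3j}a_j$, of the type used in [17]. It directly codes the squared skewnesses, up to scale, and it is not of the form (5).

## VI. Conclusion

For cumulant indexes and inverse-polynomial gaps, the most interesting sources of an orthogonal mixture can be extracted with far fewer gradient evaluations than separation requires, whenever $P\ll N$. About $\sqrt N$ evaluations survey all the sources, and each chosen source then costs logarithmically many more. For gaps below $N^{-1/4}$, no choice of marginal activation functions, step sizes, deflation, or restarts improves this worst-case count by more than logarithmic factors. The exact logarithmic factors, and the shortest record on which this count can be attained, remain open.
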